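\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\sac}{\rightsquigarrow}
\newcommand{\subs}{\sqsubseteq^*}
\newcommand{\Exp}{\textup{\textsc{ExpTime}}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\PT}{\textup{P}}

\title{Rewritable \dl{SHI} Ontologies Compile into PDDL\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

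\begin{abstract}
Description logic (DL) ontologies add open-world state constraints to planning tasks. Such tasks are commonly solved by rewriting the ontology into PDDL derived predicates. Polynomial rewritings are known for several Horn DLs, whereas the non-Horn DLs \dl{SH} and \dl{ALCI} have no polynomial compilation under a standard complexity assumption. We show that in \dl{SHI}, which contains both, the existence of rewritings already implies the existence of small ones. If all tree-shaped queries over an ontology can be expressed by derived predicates, of whatever size, then every union of conjunctive queries has a polynomial Datalog rewriting with two auxiliary constants. A single polynomial-time algorithm computes these rewritings. It yields one polynomial compilation scheme that covers every \dl{SHI} ontology that can be compiled at all while keeping the initial state and preserving plan size polynomially. If the initial state may be preprocessed and $\PT\neq\NP$, the compilable ontologies are exactly the tractable ones, and each fixed one has a polynomial scheme. For an individual instance query, rewritability implies polynomial rewritability even in \dl{SHOI}. Finally, we prove exponential lower bounds for individual conjunctive queries and for rewritable ontologies with nominals, and a conditional lower bound for functional roles.
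\end{abstract}

\section{Introduction}

A planning task asks for a sequence of actions that leads from an initial state to a goal. In PDDL, a state is a complete description of the world. In an \emph{explicit-input knowledge and action base (eKAB)}, a state lists only what is known, a description logic ontology constrains the worlds that are possible, and action conditions ask what holds in all of these worlds \citep{CMPS16}. To apply an ordinary planner to an eKAB, one has to compile the ontology away.

\citet{BHK22} studied when this can be done with a polynomial increase in size. They showed that Datalog rewritings of the queries give a compilation into PDDL with derived predicates, and constructed polynomial rewritings for Horn-\dl{ALCHOIQ}. They also proved that the non-Horn logics \dl{SH} and \dl{ALCI} have no polynomial compilation scheme that preserves plan size polynomially, unless $\Exp^{\NP}=\Exp$.

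The negative result concerns entire logics, while a domain engineer works with one ontology. As \citeauthor{BHK22} point out, their compilation can be used whenever the ontology and queries at hand have rewritings. This can happen in the presence of disjunction. Suppose that every machine runs by day or by night, that a machine is at risk if its backup runs in the same shift, and that risk spreads along backup links in both directions. If states record only the backup links, then a machine is certainly at risk iff its connected component contains an odd cycle, and Datalog can test this. There are also \dl{ALC} ontologies over which \emph{all} conjunctive queries have Datalog rewritings, although monadic Datalog, which suffices in the Horn case, is too weak \citep{LW17}.

It has remained unclear how large such rewritings must be, and how to find them efficiently. The procedure of \citet{CMSH13} for \dl{SHI} need not terminate on rewritable inputs. \citet{KNC16} obtain polynomial rewritings under a sufficient syntactic condition. The polynomial translation of \citet{AOS20} produces disjunctive rules, which PDDL does not have. For instance queries, a complete method follows from the connection to constraint satisfaction problems (CSPs) found by \citet{BCLW14}. It applies the canonical Datalog program of \citet{FV98} to an exponentially large template, and so its output is doubly exponential.

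The aim of this paper is to determine which individual \dl{SHI} ontologies can be compiled into PDDL, and at what cost. We first give a polynomial-time algorithm that translates a \dl{SHOI} ontology and an instance query into plain Datalog with two auxiliary constants (Theorem~\ref{thm:iq}). The program is always sound, and it is complete whenever the query can be expressed by derived predicates at all. The algorithm does not need to recognize this case, which is \textsc{NExpTime}-hard \citep{BCLW14}.

Our main result concerns unions of conjunctive queries (UCQs), which may use transitive roles. If all tree-shaped queries over a \dl{SHI} ontology have rewritings, then Datalog rewritings of all UCQs can be computed in polynomial time (Theorem~\ref{thm:ucq}). This gives a dichotomy for compilation schemes that keep the initial state and preserve plan size polynomially (Theorem~\ref{thm:plan}). Each \dl{SHI} ontology is either handled by one fixed polynomial-time scheme, or by no such scheme of any size. No complexity assumption is needed.

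We then allow arbitrary polynomial-time preprocessing of the initial state. If $\PT\neq\NP$, a \dl{SHI} ontology has such a scheme iff its queries have polynomial data complexity, and then it has a polynomial one (Theorem~\ref{thm:general}). In this result the ontology is fixed, and the size bound depends exponentially on it. Lastly, we show that Theorem~\ref{thm:iq} fails for conjunctive queries, that it fails for functional roles unless $\Exp^{\NP}=\Exp$, and that Theorem~\ref{thm:ucq} fails for nominals (Theorem~\ref{thm:lower}).

The main external tool is the theorem of \citet{Koz16} that \emph{singleton arc consistency} solves every CSP of bounded width. This test stores single template elements instead of sets of them. It can therefore be run on bit vectors, an encoding that we take from earlier polynomial rewritings \citep{ORS10,GS12,AOS20}. Because the same test works for all templates, it also handles the infinite unions of tree-shaped queries that arise from transitive roles.

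\section{Preliminaries}

We fix notation for DLs, rewritings and compilations, and state the results on CSPs that we use.

\paragraph{Description Logics.}
A \emph{role} is a role name~$r$ or its inverse~$r^-$. \dl{SHOI} \emph{concepts} are built from $\top$, concept names and \emph{nominals}~$\{o\}$ using $\neg$, $\sqcap$ and $\exists r$, with $\bot$, $\sqcup$ and $\forall r$ as abbreviations. A \emph{TBox} (\emph{ontology})~$\T$ is a finite set of concept inclusions $C\sqsubseteq D$ and \emph{role axioms} $r\sqsubseteq r'$ and $\m{trans}(r)$. The relation~$\subs$ is the reflexive and transitive closure of the role inclusions and their inverses. A role~$r$ is \emph{transitive} if $\T$ contains $\m{trans}(r)$ or $\m{trans}(r^-)$. \dl{SHI} disallows nominals, \dl{ALCOI} disallows role axioms, and \dl{ALCI} disallows both. \dl{ALCF} is \dl{ALCI} without inverses, but with axioms that declare roles functional. We use the standard semantics without the unique name assumption \citep{BHLS17}. Satisfiability in \dl{SHOI} is in \Exp{} \citep{CEO09}.

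A \emph{state}~$s$ is a finite set of ground atoms over a finite nonempty set~$\Ob(s)$ of objects, which includes the nominals in use. A \emph{signature}~$\Sigma$ is a finite set of concept and role names, and a \emph{$\Sigma$-state} uses only these predicates.

\paragraph{Queries.}
Conjunctive queries (CQs) and UCQs are defined as usual, and we treat their constants as additional free variables. We write $s,\T\models q(\vec a)$ if $q(\vec a)$ holds in all models of $s$ and~$\T$. We also use concepts~$C$ as queries~$C(x)$. This is an \emph{instance query (IQ)} if $C$ is a concept name. It is a \emph{tree query} if $C$ is an \emph{\dl{ELI} concept}, i.e., built from $\top$ and concept names using only $\sqcap$ and~$\exists r$. Tree queries are CQs.

\paragraph{Rules and Rewritings.}
A \emph{rule set}~$\R$ is a stratified set of PDDL rules $P(\vec x)\gets\phi(\vec x)$, where $P$ is a derived predicate and $\phi$ is a first-order (FO) formula \citep{THN05}. Evaluating the strata over~$s$ in turn yields~$\R(s)$. Rules may use equality and auxiliary constants, and $\top(x)$ holds exactly for $x\in\Ob(s)$. A \emph{Datalog program} is a rule set whose bodies are existentially quantified conjunctions of atoms. Our programs use two auxiliary constants, $0$ and~$1$.

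\begin{definition}
A rule set~$\R$ with a derived predicate~$P_q$ is a \emph{$\Sigma$-rewriting} of $(\T,q)$ if, for all $\Sigma$-states~$s$ and tuples~$\vec a$ over $\Ob(s)$,
\[ \R(s)\models P_q(\vec a)\quad\text{iff}\quad s,\T\models q(\vec a). \]
It is \emph{sound} if the implication from left to right holds. We omit~$\Sigma$ if it consists of the predicates of $\T$ and~$q$. The TBox~$\T$ is \emph{rewritable} if $(\T,q)$ has a rewriting for every tree query~$q$, including those with predicates that do not occur in~$\T$.
\end{definition}

\paragraph{eKABs and Compilations.}
We follow \citet{BHK22}. An eKAB \emph{domain}~$\Delta$ consists of predicates, a TBox~$\T$, and actions with preconditions and conditional effects. Conditions are FO formulas over closed-world atoms and atoms~$[q]$, which state that the UCQ~$q$ is entailed. An action is applicable only if the resulting state is consistent with~$\T$. A \emph{task} $(\Delta,\Ob,I,G)$ adds a finite set~$\Ob$ of objects shared by all its states, an initial state~$I$ consistent with~$\T$, and a ground goal atom~$G$. A PDDL domain has a rule set instead of a TBox, and no atoms~$[q]$. PDDL goals are conjunctions of ground literals.

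A \emph{compilation scheme} \citep{Neb00,BHK22} maps each eKAB task to a PDDL task
\[ \big(f_\delta(\Delta),\ \Ob\cup f_o(\Delta),\ f_i(\Ob,I),\ f_g(\Ob,G)\big) \]
that is solvable iff the original task is, where $f_i$ and $f_g$ are computable in polynomial time. It is \emph{polynomial} if $f_\delta(\Delta)$ and $f_o(\Delta)$ have size polynomial in~$\|\Delta\|$. It \emph{preserves plan size polynomially} (\emph{exactly}) if the length of a shortest plan grows at most polynomially (by an additive constant). We call it \emph{state-preserving} if $f_i(\Ob,I)=I$ and $f_g$ does not depend on~$\Ob$.

Given rewritings of the UCQs in~$\Delta$ and of the inconsistency query $\exists x.\bot(x)$, the \emph{generic compilation} replaces each~$[q]$ by~$P_q$, adds a consistency test to all preconditions and the goal, and restricts the variables of actions and conditions to the original objects. It takes polynomial time, is state-preserving, and preserves plan size exactly \citep[Theorem~1]{BHK22}.

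\paragraph{Constraint Satisfaction.}
Let $\fA,\fB$ be finite structures with unary and binary relations. We write $\fA\to\fB$ if there is a homomorphism, and $\m{CSP}(\fB)$ for the class of all such~$\fA$. A family $(E_y)_{y\in\fA}$ of nonempty subsets of~$\fB$ is \emph{arc consistent} if
\begin{itemize}
\item $y\in P^\fA$ implies $E_y\subseteq P^\fB$, for every unary relation~$P$; and
\item $(y,y')\in r^\fA$ and $u\in E_y$ imply $(u,u')\in r^\fB$ for some $u'\in E_{y'}$, whenever $r$ is a binary relation or the inverse of one.
\end{itemize}

\begin{definition}[Singleton arc consistency]
We write $\fA\sac\fB$ if there are nonempty subsets $(L_x)_{x\in\fA}$ of~$\fB$ such that, for all $x$ and $t\in L_x$, there is an arc consistent family $E^{x,t}$ with $E^{x,t}_x=\{t\}$ and $E^{x,t}_y\subseteq L_y$ for all~$y$.
\end{definition}

Clearly, $\fA\to\fB$ implies $\fA\sac\fB$. Taking images shows that $\fA\sac\fB\to\fB'$ implies $\fA\sac\fB'$.

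We call a class of finite structures \emph{definable} if, for some~$k$, it does not separate structures that satisfy the same FO sentences with $k$ variables. We use the following facts.
\begin{itemize}
\item[(F1)] Classes expressible in least fixed-point logic, and hence by rule sets, are definable. Definable classes are closed under Boolean operations, and under preimages of FO interpretations that may first add a fixed finite structure \citep[see][]{Lib04}.
\item[(F2)] Solvability of systems of equations $x+y+z=c$ over $\mathbb Z_2$ is not definable \citep{ABD09}.
\item[(F3)] If $\m{CSP}(\fB)$ is definable, then $\fA\sac\fB$ implies $\fA\to\fB$. Indeed, definable CSPs have bounded width \citep{ABD09,BK14}, and those are solved by singleton arc consistency \citep[Corollary~3.1]{Koz16}.
\end{itemize}

A \emph{pointed state} $(s,a)$ is a state with an object $a\in\Ob(s)$. We view it as a structure with singleton unary relations, called \emph{markers}, for~$a$ and for each nominal. A pair $(\T,C)$ is \emph{definable over~$\Sigma$} if the class of pointed $\Sigma$-states with $s,\T\models C(a)$ is definable. By~(F1), this holds whenever $(\T,C(x))$ has a $\Sigma$-rewriting.

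\section{Compiling Consistency Tests into Datalog}

We begin with a single query~$C(x)$ over a \dl{SHOI} TBox~$\T$. The first step is a standard filtration, which reduces entailment to finitely many homomorphism tests as in the work of \citet{BCLW14}.

A set of concepts is \emph{closed} if it is closed under subconcepts, and contains $\exists u.D$ whenever it contains $\exists r.D$ and $u\subs r$ is transitive. For a finite set~$\Gamma$ of concepts, let $\m{cl}=\m{cl}(\T,\Gamma)$ be the least closed set that contains $\Gamma$ and the concepts in~$\T$. It has polynomial size. The \emph{type} $\m{tp}(d)$ of an element~$d$ of an interpretation is the set of concepts in~$\m{cl}$ that $d$ satisfies. The \emph{profile} of the interpretation maps each nominal in~$\m{cl}$ to its type. For types $t,t'$, write $t\to_r t'$ if, for all $\exists v.D\in\m{cl}$ with $r\subs v$,
\[ D\in t'\ \text{ or }\ (v\text{ is transitive and }\exists v.D\in t')\qquad\text{implies}\qquad \exists v.D\in t. \]

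Let $\nu$ be the profile of some model of~$\T$. The \emph{type model}~$\I_\nu$ consists of all types that occur in models of~$\T$ with profile~$\nu$. A nominal~$o$ denotes~$\nu(o)$. A concept name~$A$ holds at~$t$ iff $A\in t$ or $A\notin\m{cl}$. A role~$r$ connects $t$ to~$t'$ iff $t\to_r t'$ and $t'\to_{r^-}t$. Membership in~$\I_\nu$ is a \dl{SHOI} satisfiability test of polynomial size, so all type models can be computed in exponential time.

\begin{lemma}\label{lem:types}
For every model~$\I$ of~$\T$ with profile~$\nu$, the map $\m{tp}$ is a homomorphism from $\I$ to~$\I_\nu$. Moreover, $\I_\nu$ is a model of~$\T$ in which $t$ satisfies $D\in\m{cl}$ iff $D\in t$.
\end{lemma}
\begin{proof}
The first claim holds because $\I$ satisfies the role axioms. The claim about~$D$ follows by induction. For nominals, note that $\nu(o)$ is the only type in~$\I_\nu$ that contains~$\{o\}$. For $\exists r.D$, one direction follows from the first claim and the other from the definition of~$\to_r$. Hence $\I_\nu$ satisfies the concept inclusions. It satisfies the role inclusions because $r\subs r'$ and $t\to_r t'$ imply $t\to_{r'}t'$.

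It remains to show that $\to_r$ is transitive if $r$ is. Let $t\to_r t'\to_r t''$, $\exists v.D\in\m{cl}$ and $r\subs v$. If $D\in t''$, then $\exists r.D$ belongs to~$t'$ and hence to~$t$. Since $t$ occurs in a model of~$\T$, we get $\exists v.D\in t$. If $v$ is transitive and $\exists v.D\in t''$, then this concept belongs to~$t'$ and hence to~$t$.
\end{proof}

Now fix a signature~$\Sigma$ and take $\Gamma=\{C\}$. The objects of the $\Sigma$-state~$B_\nu$ are the types in~$\I_\nu$ and the nominals. Let $\pi$ fix each type and map each nominal~$o$ to~$\nu(o)$. An atom belongs to~$B_\nu$ iff its image under~$\pi$ holds in~$\I_\nu$. The \emph{templates} of $(\T,C)$ are the pointed states $(B_\nu,b)$ with $C\notin\pi(b)$. For all pointed $\Sigma$-states,
\begin{equation}\label{eq:tpl}
s,\T\not\models C(a)\quad\text{iff}\quad (s,a)\to(B,b)\text{ for some template }(B,b).
\end{equation}
Indeed, a countermodel yields the homomorphism that fixes the nominals and maps all other objects to their types. Conversely, a homomorphism~$h$ turns $\I_\nu$ into a countermodel by interpreting each object~$c$ as $\pi(h(c))$.

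We approximate entailment by replacing $\to$ with~$\sac$.

\begin{definition}
For a pointed $\Sigma$-state $(s,a)$, we write $s,\T\vdash C(a)$ if there is no template $(B,b)$ of $(\T,C)$ with $(s,a)\sac(B,b)$.
\end{definition}

\begin{lemma}\label{lem:sac}
The following hold for pointed $\Sigma$-states.
\begin{enumerate}
\item[(a)] If $s,\T\vdash C(a)$, then $s,\T\models C(a)$.
\item[(b)] If $(\T,C)$ is definable over~$\Sigma$, then the converse holds as well.
\item[(c)] Let $(\T,D)$ and $(\T',C)$ be free of nominals. If $s,\T\models D(a)$ implies $s,\T'\models C(a)$ for all $(s,a)$, then $s,\T\vdash D(a)$ implies $s,\T'\vdash C(a)$ for all $(s,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) follows from~\eqref{eq:tpl}.

For~(b), suppose that $(s,a)\sac(B,b)$ for a template $(B,b)$. We pass to a maximal template, as \citet{BCLW14} do. That is, after composing with a homomorphism, we may assume that every template to which $(B,b)$ maps also maps back to $(B,b)$. By (F3) and~\eqref{eq:tpl}, it suffices to show that $\m{CSP}(B,b)$ is definable.

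In an instance~$\fA$ of this CSP, the markers can be arbitrary sets. If an element carries the markers of two different objects of~$B$, then there is no homomorphism, and this is an FO condition. Otherwise, form a $\Sigma$-state~$s'$ from the disjoint union of $\fA$ and~$B$ by identifying each marked element of~$\fA$ with the object of~$B$ that has the same marker. Then $\fA\to(B,b)$ iff $(s',b)\to(B,b)$. If $(s',b)$ maps to any template, then so does its substructure $(B,b)$, and hence that template maps to $(B,b)$. By~\eqref{eq:tpl}, we conclude that $\fA\to(B,b)$ iff $s',\T\not\models C(b)$. Since $(s',b)$ is FO-interpretable in the union of $\fA$ with the fixed structure~$B$, the claim follows from~(F1).

For~(c), suppose that $(s,a)\sac(B,b)$ for a template of $(\T',C)$. By~\eqref{eq:tpl}, we have $B,\T'\not\models C(b)$, and thus $B,\T\not\models D(b)$. So $(B,b)$ maps to a template $(B',b')$ of $(\T,D)$, and $(s,a)\sac(B',b')$.
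\end{proof}

There are exponentially many templates, each of exponential size. However, templates and their objects have names of polynomial length, and the test~$\sac$ needs only a constant number of names at a time. We can even pass the TBox and the concept as an argument, which will be needed for UCQs. The rules are given in Appendix~\ref{app:program}.

\begin{lemma}\label{lem:program}
Given $\Sigma$, a finite set~$N$ of nominals, and a number~$n$ in unary, one can construct in polynomial time a Datalog program with the following property. If $\vec c\in\{0,1\}^n$ encodes a \dl{SHOI} TBox~$\T$ and a concept~$C$ that together use exactly the nominals~$N$, then the program derives $\m{Ent}(\vec c,a)$ on a $\Sigma$-state~$s$ iff $s,\T\vdash C(a)$. In each rule, at most four variables range over~$\Ob(s)$, and all others over $\{0,1\}$.
\end{lemma}

\begin{theorem}\label{thm:iq}
Given a \dl{SHOI} TBox~$\T$, a concept~$C$, and a signature~$\Sigma$, one can construct in polynomial time a sound Datalog program for $(\T,C(x))$. If $(\T,C(x))$ has any $\Sigma$-rewriting, then this program is one.
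\end{theorem}
\begin{proof}
Add $P_{C}(x)\gets\m{Ent}(\vec c,x)$ to the program of Lemma~\ref{lem:program}, where $\vec c$ encodes $(\T,C)$, and apply Lemma~\ref{lem:sac}(a) and~(b).
\end{proof}

\section{A Polynomial Rewriting for Rewritable \dl{SHI} TBoxes}

We now turn to UCQs over a \dl{SHI} TBox~$\T$. We first show that rewritability rules out reasoning by cases between tree queries, and then use this to split UCQs into parts that Lemma~\ref{lem:program} can handle.

The TBox~$\T$ has the \emph{disjunction property} if, for all states~$s$, all $n\ge1$ and all \dl{ELI} concepts~$C_i$, the entailment $s,\T\models C_1(a_1)\vee\dots\vee C_n(a_n)$ implies $s,\T\models C_i(a_i)$ for some~$i$. By compactness, every consistent state~$s$ then has a \emph{materialization}. This is a model of $s$ and~$\T$ that satisfies an assertion $D(b)$, with $D$ in \dl{ELI} and $b\in\Ob(s)$, only if it is entailed. The next lemma adapts a hardness proof of \citet{LW17}, which goes back to \citet{Sch93}.

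\begin{lemma}\label{lem:disj}
If $\T$ lacks the disjunction property, then some tree query over~$\T$ is not definable and has \textup{coNP}-hard data complexity.
\end{lemma}
\begin{proof}
Choose a counterexample $s_0,\T\models C_1(a_1)\vee\dots\vee C_n(a_n)$ with minimal~$n$. Then $n\ge2$, and for each~$i$ there is a model~$\I_i$ of $s_0$ and~$\T$ that satisfies the $i$-th disjunct and no other. Let $s_i$ be $C_i$ viewed as a tree-shaped state with root~$w_i$. It is consistent with~$\T$. Using fresh role names $e$ and~$e_{j,i}$, let $C=\exists e.C'$, where $C'$ is the conjunction of all $\exists e_{j,i}.C_i$ with $1\le j\le3$ and $1\le i\le n$.

Let $\Phi$ be a set of ternary Boolean constraints, either equations over~$\mathbb Z_2$ or clauses. We read the index~$1$ as true and $2,\dots,n$ as false. The state~$s_\Phi$ contains an object~$a$, disjoint copies of $s_1,\dots,s_n$, and a copy of~$s_0$ with objects~$a_i^v$ for each variable~$v$. For each constraint on $(v_1,v_2,v_3)$ and each triple $(i_1,i_2,i_3)$ of indices that violates it, we add an object~$k$ with the atoms
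\[ e(a,k),\qquad e_{j,i_j}(k,a_{i_j}^{v_j}),\qquad e_{j,i}(k,w_i)\qquad(1\le j\le 3,\ i\neq i_j). \]

In any model, we can choose for each~$v$ an index~$i$ such that $C_i(a_i^v)$ holds. If $\Phi$ is unsatisfiable, this choice violates a constraint, and the corresponding~$k$ witnesses~$C(a)$. Conversely, let $f$ be a solution with values in $\{1,2\}$. Take the disjoint union of the models~$\I_{f(v)}$, models of $\T$ and each~$s_i$, and a model of~$\T$ for each remaining object. Interpret the fresh roles exactly as in~$s_\Phi$. In the resulting model, each~$k$ has a position~$j$ with $i_j\neq f(v_j)$, and so fails $\exists e_{j,i_j}.C_{i_j}$.

Thus $s_\Phi,\T\models C(a)$ iff $\Phi$ is unsatisfiable. The map $\Phi\mapsto(s_\Phi,a)$ is of the kind covered by~(F1). The two claims follow from~(F2) and the hardness of 3SAT.
\end{proof}

Without transitive roles, a UCQ can now be reduced to finitely many tree queries \citep{LW17}. With them, one atom can be matched by an arbitrarily long path, and several atoms can share that path. We describe such paths by additional transitive roles.

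Fix a UCQ~$q(\vec x)$. Let $\Sigma$ consist of the predicates of $\T$ and~$q$, and let $\m{Rol}$ be the set of roles over~$\Sigma$. For each nonempty $S\subseteq\m{Rol}$, take a fresh role name~$u_S$. An \emph{extended concept} is an \dl{ELI} concept over~$\Sigma$ that may also use restrictions~$\exists u_S$. For such a concept~$C$, the \dl{SHI} TBox~$\T_C$ extends~$\T$ by
\[ \m{trans}(u_S)\quad\text{and}\quad r\sqsubseteq u_S\ \ (r\in S)\qquad\text{for all $u_S$ in $C$.} \]
An \emph{unfolding} of~$C$ replaces each occurrence of~$\exists u_S$ by a nonempty sequence $\exists r_1\dots\exists r_k$ with $r_i\in S\cup\{u_S\}$. In models of~$\T_C$, every unfolding implies~$C$. For a model~$\I$ of~$\T$, let $\I^+$ reinterpret each~$u_S$ as the transitive closure of the union of the roles in $S\cup\{u_S\}$. Then $\I^+$ is a model of~$\T_C$, and
\begin{equation}\label{eq:unfold}
d\in C^{\I^+}\quad\text{iff}\quad d\in D^\I\text{ for some unfolding $D$ of $C$.}
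\end{equation}

\begin{definition}
A \emph{pattern} consists of variables $z_1,\dots,z_\ell$, a map~$\mu$ from $\vec x$ to these variables, a set of role atoms over $\Sigma$ and these variables, and extended concepts $C_1,\dots,C_\ell$. Its \emph{graph} is obtained from the role atoms as follows.
\begin{enumerate}
\item Attach the tree of each~$C_i$ at~$z_i$.
\item Replace each $u_S$-edge by $u$-edges for all transitive $u\in\m{Rol}$ such that $r\subs u$ for every $r\in S$.
\item Close the result under the role axioms of~$\T$.
\end{enumerate}
The pattern is \emph{valid} if its graph satisfies $q(\mu(\vec x))$. Objects $b_1,\dots,b_\ell$ \emph{fit} the pattern for $s$ and~$\vec a$ if the substitution $z_i\mapsto b_i$ maps $\mu(\vec x)$ to~$\vec a$, and maps the role atoms into the closure~$s^*$ of~$s$ under the role axioms of~$\T$.
\end{definition}

\begin{lemma}\label{lem:pattern}
Let $s$ be a $\Sigma$-state.
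\begin{enumerate}
\item[(a)] If $b_1,\dots,b_\ell$ fit a valid pattern for $s$ and~$\vec a$, and $s,\T_{C_i}\models C_i(b_i)$ for all~$i$, then $s,\T\models q(\vec a)$.
\item[(b)] Suppose that $\T$ has the disjunction property, $s$ is consistent with~$\T$, and $s,\T\models q(\vec a)$. Then there are a valid pattern whose graph has at most $3\|q\|$ nodes, objects~$b_i$ that fit it for $s$ and~$\vec a$, and unfoldings~$D_i$ of~$C_i$ over~$\Sigma$ such that $s,\T\models D_i(b_i)$ for all~$i$.
\end{enumerate}
\end{lemma}

The proof in Appendix~\ref{app:pattern} cuts a match in a forest-shaped model at its branching points, following an idea of \citet{GHLS08}. We have no bound on the size of the unfoldings~$D_i$. Lemma~\ref{lem:sac}(c) makes such a bound unnecessary.

\begin{theorem}\label{thm:ucq}
Given a \dl{SHI} TBox~$\T$ and a UCQ~$q$, one can construct in polynomial time a sound Datalog program~$\R_{\T,q}$ for $(\T,q)$. If $\T$ is rewritable, or merely all tree queries over~$\T$ are definable, then $\R_{\T,q}$ is a rewriting.
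\end{theorem}
\begin{proof}
We pad the patterns of Lemma~\ref{lem:pattern}(b) to exactly $\ell=3\|q\|$ variables, using $C_i=D_i=\top$. They can be encoded by bit vectors~$\vec p$ of polynomial length. The following relations on bit vectors are decidable in exponential time:
\begin{itemize}
\item $\m{Valid}(\vec p)$: the vector $\vec p$ encodes a valid pattern;
\item $\m{Code}_i(\vec p,\vec c)$: the vector $\vec c$ encodes $(\T_{C_i},C_i)$;
\item $\m{Absent}_\alpha(\vec p)$: the pattern does not require~$\alpha$, where $\alpha$ is a role atom $r^*(z_i,z_j)$ or an equality $x_k=z_i$ expressing $\mu(x_k)=z_i$.
\end{itemize}
They therefore have Datalog definitions that can be constructed in polynomial time (Appendix~\ref{app:program}). The program $\R_{\T,q}$ consists of these definitions, the program of Lemma~\ref{lem:program}, the obvious rules that compute~$s^*$ in predicates~$r^*$, and
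\begin{align*}
P_q(\vec x)&\gets\m{Ent}(\vec c_\bot,y),\\
P_q(\vec x)&\gets\m{Valid}(\vec p)\wedge\bigwedge_{\alpha}\big(\m{Absent}_\alpha(\vec p)\vee\alpha\big)\wedge\bigwedge_{i=1}^{\ell}\big(\m{Code}_i(\vec p,\vec c_i)\wedge\m{Ent}(\vec c_i,z_i)\big).
\end{align*}
Here $\vec x$, $y$ and the~$z_i$ range over~$\Ob(s)$, and each disjunction abbreviates an auxiliary predicate with two rules. The constant vector~$\vec c_\bot$ encodes $(\T,A_\bot)$ for a concept name $A_\bot\notin\Sigma$. Note that $s,\T\models A_\bot(b)$ iff $s$ is inconsistent with~$\T$.

Soundness follows from Lemmas~\ref{lem:sac}(a) and~\ref{lem:pattern}(a). For completeness, assume that all tree queries are definable and that $s,\T\models q(\vec a)$. If $s$ is inconsistent, the first rule applies by Lemma~\ref{lem:sac}(b). Otherwise, Lemmas~\ref{lem:disj} and~\ref{lem:pattern}(b) provide a pattern, objects~$b_i$ and unfoldings~$D_i$ with $s,\T\models D_i(b_i)$. Each~$D_i(x)$ is a tree query, so $s,\T\vdash D_i(b_i)$ by Lemma~\ref{lem:sac}(b). Since $\T\subseteq\T_{C_i}$ and $D_i$ implies~$C_i$ under~$\T_{C_i}$, Lemma~\ref{lem:sac}(c) gives $s,\T_{C_i}\vdash C_i(b_i)$. Hence the second rule applies.
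\end{proof}

\section{Compilability of \dl{SHI} eKABs}

Let $\mathbf f^*$ be the generic compilation applied to the programs~$\R_{\T,q}$. It is computable in time polynomial in the whole task, including the TBox. It is state-preserving, and it preserves plan size exactly if the programs are rewritings. A compilation could conceivably do better by using actions, and not only derived predicates, to reason about the ontology. We show that this never helps as long as the initial state is kept.

\begin{theorem}\label{thm:plan}
For every \dl{SHI} TBox~$\T$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\T$ is rewritable.
\item[(2)] $\mathbf f^*$ is a compilation scheme for the eKABs with TBox~$\T$ that preserves plan size exactly.
\item[(3)] These eKABs have a state-preserving compilation scheme, of any size, that preserves plan size polynomially.
\end{enumerate}
\end{theorem}
\begin{proof}
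Theorem~\ref{thm:ucq} shows that (1) implies~(2), and (2) clearly implies~(3). Assume~(3). By Theorem~\ref{thm:ucq}, it suffices to show that every tree query~$C(x)$ is definable. This is trivial if $\T$ is unsatisfiable, so assume that it is satisfiable.

We construct a domain~$\Delta_C$. For each predicate~$P$ of $\T$ and~$C$, it has a fresh copy~$P^\circ$. It also has a fresh unary predicate~$M$, nullary predicates $g_1,g_2$, and two actions without parameters. The first action has no precondition. It adds~$g_1$, and adds $P(\vec y)$ whenever $P^\circ(\vec y)$ holds. The second has the precondition $g_1\wedge\exists x.(M(x)\wedge[C(x)])$ and adds~$g_2$.

For a pointed state $(s,a)$, let the initial state consist of $M(a)$ and the copies of the atoms in~$s$. It is consistent with~$\T$. The goal~$g_1$ is reachable iff $s$ is consistent with~$\T$, and $g_2$ is reachable iff in addition $s,\T\models C(a)$. Thus $s,\T\models C(a)$ iff $g_1$ is unreachable or $g_2$ is reachable.

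Two steps suffice to reach either goal. Hence each of the two questions is equivalent to the existence of a plan of bounded length in the fixed PDDL domain $f_\delta(\Delta_C)$, with a fixed goal. Given the parameters of an action, its applicability and the successor state can be expressed in least fixed-point logic over the current state. Composing these formulas a bounded number of times expresses plan existence over the initial state extended by the fixed objects $f_o(\Delta_C)$. The claim follows from~(F1).
\end{proof}

General compilation schemes can do more. For example, $f_i$ can add a linear order on the objects, after which derived predicates can solve linear equations. Call~$\T$ \emph{tractable} if every tree query over~$\T$ can be answered in time polynomial in the state. There are tractable \dl{ALC} TBoxes that are not Datalog-rewritable \citep{LW17}.

\begin{theorem}\label{thm:general}
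Assume $\PT\neq\NP$. For every fixed \dl{SHI} TBox~$\T$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\T$ is tractable.
\item[(2)] The eKABs with TBox~$\T$ have a polynomial compilation scheme that preserves plan size exactly.
\item[(3)] These eKABs have a compilation scheme, of any size, that preserves plan size polynomially.
\end{enumerate}
In~(2), the compiled domain can be bounded by $2^{p(\|\T\|)}\cdot p(\|\Delta\|)$ for a polynomial~$p$ independent of~$\T$.
\end{theorem}
\begin{proof}
We may again assume that $\T$ is satisfiable. Clearly, (2) implies~(3). Given~(3), the previous proof reduces each tree query to the existence of plans of bounded length in a fixed PDDL domain. Since $f_i$ and~$f_g$ take polynomial time, this can be decided in polynomial time, which proves~(1). The implication from (1) to~(2) is proved in Appendix~\ref{app:general}.
\end{proof}

The difficulty in the last implication is that tractability gives a separate algorithm for each query, with no control over the exponents. The templates are exponential in the query, so a general CSP algorithm applied to them would be too slow. We evaluate the query one subconcept at a time. Each step is then a CSP in which the number of values per variable depends only on~$\T$, and we can use a recent algorithm of \citet{Bod26}, which builds on work of \citet{Zhu26}.

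\section{Lower Bounds for More Expressive Queries and TBoxes}

Theorem~\ref{thm:iq} assumes only that the given query has a rewriting, and it allows nominals. Theorem~\ref{thm:ucq} covers all UCQs, but makes an assumption on the whole TBox and excludes nominals. Neither result allows counting. We now show that the two restrictions in Theorem~\ref{thm:ucq} are necessary, and give a conditional lower bound for counting in Theorem~\ref{thm:iq}.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] There are \dl{ALCI} TBoxes~$\T_n$ and CQs~$q_n$ of size polynomial in~$n$ such that $(\T_n,q_n)$ has a rewriting, but every rewriting has size $2^{\Omega(n)}$.
\item[(b)] The same holds for \dl{ALCOI} TBoxes over which all UCQs have rewritings.
\item[(c)] Unless $\Exp^{\NP}=\Exp$, there is no polynomial bound on the smallest rewritings of those IQs over \dl{ALCF} TBoxes that have a rewriting.
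\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For (a) and~(b), we confine the hard \dl{ALCI} TBoxes of \citet{BHK22} to a part of the model that the state can influence in only finitely many ways. A diagonalization in the style of \citet{Kan82} then avoids any complexity assumption. For~(c), functional roles restrict the query to a neighborhood of bounded size, which is still large enough to hold a formula with $2^n$ clauses.

\section{Conclusion}

For \dl{SHI} ontologies, we have shown that state-preserving compilation into PDDL with polynomially longer plans is either impossible or achievable in polynomial time, by one scheme that preserves plan size exactly. What decides between the two cases is rewritability, whether or not the ontology is Horn. The rewritings are plain Datalog programs, so they also apply to query answering outside of planning. They do not subsume the rewriting of \citet{BHK22} for Horn-\dl{ALCHOIQ}, and Theorem~\ref{thm:lower}(b) shows that rewritability alone could not account for that result.

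Two questions remain. The bound in Theorem~\ref{thm:general} is exponential in the TBox. The only source of this is the factor $d^{O(d)}$ in the CSP algorithm, and a quasi-polynomial dependence on the domain size~$d$ would remove it. Moreover, our programs use predicates of polynomial arity, and we have not implemented them. It would be useful to know how well they perform when the bit vectors are replaced by the types that occur in a concrete ontology.

\begin{thebibliography}{99}

\bibitem[Ahmetaj et~al.(2020)]{AOS20}
Ahmetaj, S.; Ortiz, M.; and \v{S}imkus, M. 2020. Polynomial Rewritings from Expressive Description Logics with Closed Predicates to Variants of Datalog. \emph{Artificial Intelligence}, 280.

\bibitem[Atserias et~al.(2009)]{ABD09}
Atserias, A.; Bulatov, A.; and Dawar, A. 2009. Affine Systems of Equations and Counting Infinitary Logic. \emph{Theoretical Computer Science}, 410(18).

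\bibitem[Baader et~al.(2017)]{BHLS17}
Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. \emph{An Introduction to Description Logic}. Cambridge University Press.

\bibitem[Barto and Kozik(2014)]{BK14}
Barto, L.; and Kozik, M. 2014. Constraint Satisfaction Problems Solvable by Local Consistency Methods. \emph{Journal of the ACM}, 61(1).

\bibitem[Bienvenu et~al.(2014)]{BCLW14}
Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-Based Data Access: A Study through Disjunctive Datalog, CSP, and MMSNP. \emph{ACM Transactions on Database Systems}, 39(4).

\bibitem[Bodirsky(2026)]{Bod26}
Bodirsky, M. 2026. Taylor CSPs are FPT when Parameterized by Domain Size. Preprint, arXiv:2612.43838.

\bibitem[Borgwardt et~al.(2022)]{BHK22}
Borgwardt, S.; Hoffmann, J.; Kovtunova, A.; Kr\"otzsch, M.; Nebel, B.; and Steinmetz, M. 2022. Expressivity of Planning with Horn Description Logic Ontologies. In \emph{Proc.\ AAAI'22}. Technical report, arXiv:2203.09361.

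\bibitem[Bulatov et~al.(2005)]{BJK05}
Bulatov, A.; Jeavons, P.; and Krokhin, A. 2005. Classifying the Complexity of Constraints Using Finite Algebras. \emph{SIAM Journal on Computing}, 34(3).

\bibitem[Calvanese et~al.(2009)]{CEO09}
Calvanese, D.; Eiter, T.; and Ortiz, M. 2009. Regular Path Queries in Expressive Description Logics with Nominals. In \emph{Proc.\ IJCAI'09}.

\bibitem[Calvanese et~al.(2016)]{CMPS16}
Calvanese, D.; Montali, M.; Patrizi, F.; and Stawowy, M. 2016. Plan Synthesis for Knowledge and Action Bases. In \emph{Proc.\ IJCAI'16}.

\bibitem[Chen and Larose(2017)]{CL17}
Chen, H.; and Larose, B. 2017. Asking the Metaquestions in Constraint Tractability. \emph{ACM Transactions on Computation Theory}, 9(3).

\bibitem[Cuenca~Grau et~al.(2013)]{CMSH13}
Cuenca Grau, B.; Motik, B.; Stoilos, G.; and Horrocks, I. 2013. Computing Datalog Rewritings Beyond Horn Ontologies. In \emph{Proc.\ IJCAI'13}.

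\bibitem[Dantsin et~al.(2001)]{DEGV01}
Dantsin, E.; Eiter, T.; Gottlob, G.; and Voronkov, A. 2001. Complexity and Expressive Power of Logic Programming. \emph{ACM Computing Surveys}, 33(3).

\bibitem[Feder and Vardi(1998)]{FV98}
Feder, T.; and Vardi, M.~Y. 1998. The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction: A Study through Datalog and Group Theory. \emph{SIAM Journal on Computing}, 28(1).

\bibitem[Glimm et~al.(2008)]{GHLS08}
Glimm, B.; Horrocks, I.; Lutz, C.; and Sattler, U. 2008. Conjunctive Query Answering for the Description Logic \dl{SHIQ}. \emph{Journal of Artificial Intelligence Research}, 31.

\bibitem[Gottlob and Schwentick(2012)]{GS12}
Gottlob, G.; and Schwentick, T. 2012. Rewriting Ontological Queries into Small Nonrecursive Datalog Programs. In \emph{Proc.\ KR'12}.

\bibitem[Kaminski et~al.(2016)]{KNC16}
Kaminski, M.; Nenov, Y.; and Cuenca Grau, B. 2016. Datalog Rewritability of Disjunctive Datalog Programs and Non-Horn Ontologies. \emph{Artificial Intelligence}, 236.

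\bibitem[Kannan(1982)]{Kan82}
Kannan, R. 1982. Circuit-Size Lower Bounds and Non-Reducibility to Sparse Sets. \emph{Information and Control}, 55.

\bibitem[Kearnes et~al.(2014)]{KMM14}
Kearnes, K.; Markovi\'c, P.; and McKenzie, R. 2014. Optimal Strong Mal'cev Conditions for Omitting Type~1 in Locally Finite Varieties. \emph{Algebra Universalis}, 72(1).

\bibitem[Kozik(2016)]{Koz16}
Kozik, M. 2016. Weak Consistency Notions for All the CSPs of Bounded Width. In \emph{Proc.\ LICS'16}. Full version, arXiv:1605.00565.

\bibitem[Libkin(2004)]{Lib04}
Libkin, L. 2004. \emph{Elements of Finite Model Theory}. Springer.

\bibitem[Lutz(2007)]{Lut07}
Lutz, C. 2007. Inverse Roles Make Conjunctive Queries Hard. In \emph{Proc.\ DL'07}.

\bibitem[Lutz and Wolter(2017)]{LW17}
Lutz, C.; and Wolter, F. 2017. The Data Complexity of Description Logic Ontologies. \emph{Logical Methods in Computer Science}, 13(4).

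\bibitem[Nebel(2000)]{Neb00}
Nebel, B. 2000. On the Compilability and Expressive Power of Propositional Planning Formalisms. \emph{Journal of Artificial Intelligence Research}, 12.

\bibitem[Ortiz et~al.(2010)]{ORS10}
Ortiz, M.; Rudolph, S.; and \v{S}imkus, M. 2010. Worst-Case Optimal Reasoning for the Horn-DL Fragments of OWL~1 and~2. In \emph{Proc.\ KR'10}.

\bibitem[Schaerf(1993)]{Sch93}
Schaerf, A. 1993. On the Complexity of the Instance Checking Problem in Concept Languages with Existential Quantification. \emph{Journal of Intelligent Information Systems}, 2(3).

\bibitem[Thi\'ebaux et~al.(2005)]{THN05}
Thi\'ebaux, S.; Hoffmann, J.; and Nebel, B. 2005. In Defense of PDDL Axioms. \emph{Artificial Intelligence}, 168.

\bibitem[Zhuk(2026)]{Zhu26}
Zhuk, D. 2026. Universal Algorithms for the Constraint Satisfaction Problem. Preprint, arXiv:2612.39321.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:program}}\label{app:program}

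Every variable below is implicitly guarded, either by~$\top$ or by a predicate that holds for $0$ and~$1$. Codes are padded to a common length.

\subsection{Computing with Bit Vectors}

The successor relation on $\{0,1\}^m$ is defined by $m$ rules with heads of the form
\[ \m{Succ}(\vec v,0,1,\dots,1;\ \vec v,1,0,\dots,0). \]
A subformula $\forall\vec u.H(\vec y,\vec u)$ of a body, where $\vec u$ ranges over $\{0,1\}^m$, can be replaced by $H'(\vec y,\vec 1)$ with the rules
\[ H'(\vec y,\vec 0)\gets H(\vec y,\vec 0),\qquad H'(\vec y,\vec v)\gets H'(\vec y,\vec u)\wedge\m{Succ}(\vec u;\vec v)\wedge H(\vec y,\vec v). \]
This is also correct inside a recursion, since $H'(\vec y,\vec 1)$ is derivable exactly when all atoms $H(\vec y,\vec u)$ are. Disjunctions in bodies are replaced by auxiliary predicates.

We also need \emph{tables}. Suppose that a fixed deterministic Turing machine, given a word~$w$, decides a relation on vectors $\vec u\in\{0,1\}^m$ in time~$2^k$, where $k$ is polynomial in $|w|+m$. Then a Datalog definition of this relation can be constructed in time polynomial in $|w|+m$. This is the standard simulation that proves \Exp-hardness of Datalog \citep{DEGV01}, with $\vec u$ as an additional argument of every predicate. Time points and tape positions are $k$-bit vectors, polynomially many rules write $w$ and~$\vec u$ on the initial tape, and a fixed number of rules derive each cell from its neighbors at the previous time point.

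\subsection{Encoding Singleton Arc Consistency}

Choose $m$ polynomial in the input such that every template of a pair encoded by~$\vec c$ has a name $\vec\imath\in\{0,1\}^m$, consisting of its profile and its point, and every object of a template has a unique name in $\{0,1\}^m$. Write $(B,b)$ for the template named by $\vec c$ and~$\vec\imath$. If there is none, $B$ is taken to have no objects.

In the following rules, $t,u,u'$ are vectors of $m$ bit variables, and $x,y,y',z$ range over objects. The predicates $\m{Out}$, $\m{Excl}$ and $\m{Ref}$ have the additional arguments $\vec c,\vec\imath,z$, which we suppress. Conditions in angle brackets do not depend on the state and are decidable in exponential time, so they are tables. There is a rule for each concept name $A\in\Sigma$, each role~$r$ over~$\Sigma$, and each $o\in N$.
\begin{align}
\m{Out}(x,t)&\gets\langle t\notin\Ob(B)\rangle \label{r:first}\\
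\m{Out}(x,t)&\gets A(x)\wedge\langle A(t)\notin B\rangle\\
\m{Out}(z,t)&\gets\langle t\neq b\rangle\\
\m{Out}(o,t)&\gets\langle t\neq o\rangle \label{r:unary}\\
\m{Excl}(x,t,y,u)&\gets\m{Out}(y,u) \label{r:sub}\\
\m{Excl}(x,t,x,u)&\gets\langle t\neq u\rangle \label{r:pin}\\
\m{Excl}(x,t,y,u)&\gets r(y,y')\wedge\forall u'.\big(\langle r(u,u')\notin B\rangle\vee\m{Excl}(x,t,y',u')\big) \label{r:arc}\\
\m{Out}(x,t)&\gets\forall u.\m{Excl}(x,t,y,u) \label{r:wipe}\\
\m{Ref}&\gets\forall t.\m{Out}(x,t) \label{r:ref}\\
\m{Ent}(\vec c,z)&\gets\forall\vec\imath.\m{Ref}
\end{align}
The program has polynomial size and at most four object variables per rule. If $\vec\imath$ names no template, then $\m{Ref}$ is derived by \eqref{r:first} and~\eqref{r:ref}. It remains to show that, for a template $(B,b)$ and $z=a$, the atom $\m{Ref}$ is not derived iff $(s,a)\sac(B,b)$.

Suppose that $L_x$ and $E^{x,t}$ witness $(s,a)\sac(B,b)$. Each of the rules \eqref{r:first}--\eqref{r:wipe} preserves the following invariant: $\m{Out}(x,t)$ implies $t\notin L_x$, and $\m{Excl}(x,t,y,u)$ implies that $t\notin L_x$ or $u\notin E^{x,t}_y$. For \eqref{r:first}--\eqref{r:unary} and~\eqref{r:arc} this follows from arc consistency, and for~\eqref{r:wipe} from $E^{x,t}_y\neq\emptyset$. Since no~$L_x$ is empty, $\m{Ref}$ is not derived.

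Conversely, suppose that $\m{Ref}$ is not derived. Let $L_x$ contain all~$t$ for which $\m{Out}(x,t)$ is not derived. For $t\in L_x$, let $E^{x,t}_y$ contain all~$u$ for which $\m{Excl}(x,t,y,u)$ is not derived. These sets are nonempty by \eqref{r:ref} and~\eqref{r:wipe}. We have $E^{x,t}_y\subseteq L_y$ by~\eqref{r:sub}, and $E^{x,t}_x=\{t\}$ by~\eqref{r:pin}. They consist of objects of~$B$ and respect the unary relations, including the markers, by \eqref{r:first}--\eqref{r:unary}. The condition on binary relations holds by~\eqref{r:arc}. \qed

\section{Proof of Lemma~\ref{lem:pattern}}\label{app:pattern}

For~(a), let $\I$ be a model of $s$ and~$\T$, in which we may assume all~$u_S$ to be empty. Then $\I^+$ satisfies every $C_i(b_i)$. Each $u_S$-edge of~$\I^+$ is a nonempty path of edges with roles from~$S$. It is therefore a $u$-edge for every transitive~$u$ above all roles in~$S$. Since $\I$ also satisfies $s^*$ and the role axioms, the graph of the pattern maps homomorphically to~$\I$ with $z_i\mapsto b_i^\I$. Validity gives $\I\models q(\vec a)$. The rest of this appendix proves~(b).

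\subsection{Building a Forest Model}

Let $\U$ be a materialization of~$s$. The nodes of the interpretation~$\F$ are the sequences $b\,r_1d_1\dots r_kd_k$ with $k\ge0$, $b\in\Ob(s)$, $r_i\in\m{Rol}$ and $(d_{i-1},d_i)\in r_i^\U$, where $d_0=b^\U$. The \emph{tail} of such a node is~$d_k$. A node satisfies the same concept names as its tail.

A \emph{tree edge} with label~$r$ leads from $w$ to~$w\,r\,d$. A \emph{state edge} with label~$r$ leads from $b$ to~$c$ for each $r(b,c)\in s$. An edge with label~$r$ can be traversed backwards with label~$r^-$. The roles of~$\F$ are obtained by closing these edges under the role axioms. Thus $(w,w')\in r^\F$ iff
\begin{enumerate}
\item[(i)] an edge with a label $r'\subs r$ leads from $w$ to~$w'$; or
\item[(ii)] for some transitive $u\subs r$, a nonempty walk with all labels $\subs u$ leads from $w$ to~$w'$.
\end{enumerate}

The tail map is a homomorphism to~$\U$. For $r\in\m{Rol}$, every $r$-edge of~$\U$ that leaves the tail of~$w$ is the image of an $r$-edge that leaves~$w$. By induction, a node and its tail therefore satisfy the same \dl{SHI} concepts over~$\Sigma$. Hence $\F$ is a model of $s$ and~$\T$, and some disjunct of~$q$ has a match~$h$ in~$\F$ with $h(\vec x)=\vec a$.

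\subsection{Extracting a Pattern}

For each role atom $r(x,y)$ of that disjunct, fix an edge as in~(i) or a shortest walk as in~(ii). If $h(x)\neq h(y)$, such a walk is a simple path. If $h(x)=h(y)$, it repeats no node except its endpoint. Since removing a tree edge disconnects its endpoints, the walk then either consists of state edges, or traverses one tree edge and returns along it. In the latter case, we mark the other endpoint of that edge.

Let $X$ consist of the image of~$h$, the marked nodes, the longest common prefixes of any two of these nodes that lie in the same tree, and the roots of their trees. The first two groups have at most $\|q\|$ members together, so $|X|\le3\|q\|$. A \emph{segment} is the path to a node of~$X$ from its nearest proper ancestor in~$X$. As $X$ is closed under longest common prefixes, the path between two of its nodes in the same tree is a concatenation of segments and reversed segments.

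For $w\in X$, let $C_w$ be the conjunction of the concept names in~$\Sigma$ that hold at~$w$ and of one restriction for each segment from $w$ to a node~$w'$. If the segment has the labels $r_1,\dots,r_k$, this restriction is $\exists r_1.C_{w'}$ for $k=1$, and $\exists u_{\{r_1,\dots,r_k\}}.C_{w'}$ otherwise. Define $D_w$ in the same way, but using $\exists r_1\dots\exists r_k.D_{w'}$. Then $D_w$ is an unfolding of~$C_w$ over~$\Sigma$ that holds at~$w$ in~$\F$.

Let $b_1,\dots,b_\ell$ be the roots in~$X$. The pattern has a variable~$z_i$ and the concept~$C_{b_i}$ for each~$b_i$. Its role atoms are those that hold between the~$b_i$ in~$s^*$, and $\mu$ is given by~$h$. The objects~$b_i$ fit this pattern. Each $D_{b_i}(b_i)$ holds in~$\F$, hence in~$\U$, and is therefore entailed.

To prove validity, identify the nodes of the pattern's graph with~$X$. We check that $h$ is a match in the graph. Concept atoms are preserved by construction. An edge as in~(i) is a state edge or a segment of length one, so it is present in the graph. A walk as in~(ii) splits into segments, reversed segments, and at most one sequence of state edges between roots in~$X$. Each of these pieces gives a $u$-edge in the graph. For the state edges, this edge belongs to~$s^*$. For a segment, it exists because all labels are $\subs u$. For a reversed segment, the same argument applies to the transitive role~$u^-$. Since the graph is closed under the role axioms, it contains $r(h(x),h(y))$. \qed

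\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Assume that $\PT\neq\NP$ and that $\T$ is satisfiable and tractable. By Lemma~\ref{lem:disj}, $\T$ has the disjunction property. Since there are no nominals, each TBox and set~$\Gamma$ below have a unique type model.

A \emph{Siggers polymorphism} of a structure~$\fB$ is a homomorphism $f\colon\fB^4\to\fB$ that satisfies $f(a,b,c,a)=f(b,a,b,c)$ for all $a,b,c$. It need not be idempotent. We use two further results.
\begin{itemize}
\item[(F4)] If a finite structure~$\fB$ has no Siggers polymorphism, then $\m{CSP}(\fB)$ is NP-hard \citep{BJK05,KMM14}.
\item[(F5)] Consider a CSP instance of bit length~$N$ in which each variable has its own domain of size at most $d\ge2$, and all constraint relations are listed explicitly. Suppose that there are operations on the domains that satisfy the Siggers identity and jointly preserve all constraints. Then satisfiability can be decided in time $d^{O(d)}N^{O(1)}$, without being given these operations \citep[Theorem~1.5(1)]{Bod26}.
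\end{itemize}

\subsection{Polymorphisms for Extended Concepts}

Fix an extended concept~$C$, and let $\Sigma'$ extend~$\Sigma$ by the roles~$u_S$ in~$C$. Let $\Gamma$ be a finite set of extended concepts over~$\Sigma'$. We denote by~$\fB_\Gamma$ the type model for $\T_C$ and~$\Gamma$, restricted to~$\Sigma'$ and expanded by the unary relations $M_D=\{t\mid D\notin t\}$ for $D\in\Gamma$.

\begin{lemma}\label{lem:siggers}
$\fB_\Gamma$ has a Siggers polymorphism. It preserves each~$M_D$ and its complement.
\end{lemma}
\begin{proof}
A structure~$\fA$ in the signature of~$\fB_\Gamma$ consists of a $\Sigma'$-state~$s_\fA$ and the \emph{forbidden} assertions $D(a)$ with $a\in M_D^\fA$. By Lemma~\ref{lem:types}, we have $\fA\to\fB_\Gamma$ iff $s_\fA$ and~$\T_C$ have a model in which no forbidden assertion holds.

Let $\Lambda$ be a finite set of unfoldings of members of~$\Gamma$. Let $\fB'_\Lambda$ be the type model for $\T$ and~$\Lambda$, restricted to~$\Sigma'$, in which $M_D$ consists of the types that contain no unfolding of~$D$ from~$\Lambda$. Then $\fA\to\fB'_\Lambda$ iff $s_\fA$ and~$\T$ have a model in which no forbidden assertion has a true unfolding from~$\Lambda$. By the disjunction property, this holds iff $s_\fA$ is consistent with~$\T$ and none of these unfolded assertions is entailed. This involves a fixed finite set of tree queries, since consistency can be tested with a fresh concept name. Hence $\m{CSP}(\fB'_\Lambda)$ is in~$\PT$, and $\fB'_\Lambda$ has a Siggers polymorphism by~(F4). Moreover, $\fB_\Gamma\to\fB'_\Lambda$ by Lemma~\ref{lem:types}, because $\fB_\Gamma$ is a model of~$\T$ in which all unfoldings of~$D$ imply~$D$.

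Now let $\fA$ be the quotient of~$\fB_\Gamma^4$ that identifies each $(a,b,c,a)$ with $(b,a,b,c)$. This is the usual indicator structure, whose homomorphisms to~$\fB_\Gamma$ correspond to the Siggers polymorphisms \citep[see][]{CL17}. The composition $\fB_\Gamma^4\to(\fB'_\Lambda)^4\to\fB'_\Lambda$ respects the identifications, so $\fA\to\fB'_\Lambda$ for every~$\Lambda$. By compactness, $s_\fA$ and~$\T$ have a model~$\I$ in which no unfolding of a forbidden assertion holds. By~\eqref{eq:unfold}, $\I^+$ is a model of $s_\fA$ and~$\T_C$ in which no forbidden assertion holds. Thus $\fA\to\fB_\Gamma$.

The polymorphism preserves~$M_D$ by definition. The complement of~$M_D$ is defined in~$\fB_\Gamma$ by the CQ~$D(x)$, and polymorphisms preserve all relations defined by CQs.
\end{proof}

\subsection{Answering Queries with Small Domains}

We show how to decide $s,\T_C\models C(a)$ for a $\Sigma$-state~$s$. The role axioms added in~$\T_C$ give no new subroles to the roles of~$\T$. Hence $\m{cl}(\T_C,\emptyset)=\m{cl}(\T,\emptyset)$, and this set has $O(\|\T\|^2)$ members. The state~$s$ is consistent with~$\T$ iff it is consistent with~$\T_C$, which holds iff $s\to\fB_\emptyset$. We test this using Lemma~\ref{lem:siggers} and~(F5).

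Assume that $s$ is consistent, and let $\U$ be a materialization of~$s$ for~$\T$. By~\eqref{eq:unfold}, the model~$\U^+$ of $s$ and~$\T_C$ satisfies $D(b)$, for an extended concept~$D$ over~$\Sigma'$, only if $s,\T_C\models D(b)$.

List the subconcepts of~$C$ in order of increasing size. Let $\Gamma_j$ be the least set that contains the first~$j$ of them and is closed with respect to~$\T_C$. Passing from $\Gamma_j$ to~$\Gamma_{j+1}$ adds at most one subconcept and, if it has the form $\exists r.D$, concepts $\exists u.D$ for transitive roles~$u$ of~$\T$. Thus all members are extended concepts, and $|\Gamma_{j+1}\setminus\Gamma_j|=O(\|\T\|)$. By induction on~$j$, we compute the sets
\[ Y_j(b)=\{D\in\Gamma_j\mid s,\T_C\models D(b)\}\qquad(b\in\Ob(s)). \]

For $D\in\Gamma_{j+1}\setminus\Gamma_j$ and an object~$a$, consider the following CSP instance, whose variables are the objects of~$s$. The domain of~$b$ consists of the types~$t$ in~$\fB_{\Gamma_{j+1}}$ such that
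\begin{itemize}
\item $t\cap\Gamma_j=Y_j(b)$;
\item $t$ satisfies all concept names~$A$ with $A(b)\in s$; and
\item $D\notin t$ if $b=a$.
\end{itemize}
Each atom $r(b,c)\in s$ requires the values of $b$ and~$c$ to be related by~$r$ in~$\fB_{\Gamma_{j+1}}$.

By Lemma~\ref{lem:types}, a solution gives a model of $s$ and~$\T_C$ in which $D(a)$ fails. Conversely, if $D(a)$ is not entailed, then the types of the objects in~$\U^+$ form a solution. By Lemma~\ref{lem:siggers}, each domain is an intersection of sets preserved by a Siggers polymorphism of~$\fB_{\Gamma_{j+1}}$. Its restrictions to the domains therefore satisfy the assumption of~(F5). Two types in the same domain can differ only on $\m{cl}(\T,\emptyset)$ and $\Gamma_{j+1}\setminus\Gamma_j$, so all domains have size at most $d=2^{O(\|\T\|^2)}$. Including the construction of the type models, the whole procedure takes time
\[ d^{O(d)}\cdot 2^{\mathrm{poly}(\|\T\|+\|C\|+|\Sigma|)}\cdot|\Ob(s)|^{O(1)}. \]

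To decide $s,\T\models q(\vec a)$, we first test consistency. We then try all valid patterns with at most $3\|q\|$ nodes and all objects that fit them, and test $s,\T_{C_i}\models C_i(b_i)$ for all~$i$. This is correct by Lemma~\ref{lem:pattern}. We obtain a single Turing machine that, on input $(\T,q,s,\vec a)$ with tractable~$\T$, decides entailment within $(|\Ob(s)|+2)^k$ steps, where $k=2^{\mathrm{poly}(\|\T\|)}\cdot\mathrm{poly}(\|q\|)$.

\subsection{From the Algorithm to PDDL}

Let $f_i(\Ob,I)$ extend~$I$ by a linear order on~$\Ob$, stored in a reserved predicate that no action changes. We simulate the machine as in the proof of the Immerman--Vardi theorem \citep[see][]{Lib04,DEGV01}. This is the simulation from Appendix~\ref{app:program}, except that time points and tape positions are $k$-tuples over the ordered set $\Ob\cup\{0,1\}$. The tuple~$\vec a$ is an additional argument of all predicates. FO rules of polynomial size define the initial tape, which holds $\T$, $q$, $\vec a$, and the characteristic vectors of the predicates in~$s$. Since the machine is fixed, the rule set has size polynomial in $k+\|\T\|+\|q\|$.

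These rules compute the answers to~$q$ in every state that contains the order, and hence in every reachable state. Applying the generic compilation to them gives a scheme that preserves plan size exactly and satisfies the stated size bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Conjunctive Queries and Nominals}

Fix a universal Turing machine with polynomial overhead. There are fewer than $2^{2^n}$ programs of length less than~$2^n$. Hence some subset of $\{0,1\}^n$ is decided by none of them within $2^{2^n}$ steps. Let $L_n$ be the lexicographically first such set. Exhaustive simulation shows that $L=\bigcup_nL_n$ is in \textsc{2ExpTime}.

We use the reduction of \citet{Lut07} in the form given by \citet[proof of Theorem~6]{BHK22}. For a language in \textsc{2ExpTime}, here~$L$, it yields \dl{ALCI} TBoxes~$\T_n^0$ and Boolean CQs~$q_n$ of size polynomial in~$n$, with concept names $\m{Start}$ and~$X_{j,c}$, such that for all $w\in\{0,1\}^n$,
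\begin{equation}\label{eq:hard}
w\in L\quad\text{iff}\quad\{\m{Start}(o)\}\cup\{X_{j,w_j}(o)\mid 1\le j\le n\},\ \T_n^0\models q_n.
\end{equation}

Take fresh role names $e,f$ and fresh concept names $Z$ and~$\m{In}_{j,c}$. Let $K$ be a fresh concept name for part~(a), and $K=\{o\}$ for part~(b). Put $H=\forall f.Z$, and obtain $C^H$ from~$C$ by recursively replacing each $\exists r.D$ with $\exists r.(H\sqcap D^H)$. The TBox~$\T_n$ consists of
\[ \top\sqsubseteq\exists f.\top,\qquad K\sqsubseteq\exists e.(H\sqcap\m{Start}),\qquad \m{In}_{j,c}\sqsubseteq\forall e.X_{j,c},\qquad H\sqcap C^H\sqsubseteq D^H, \]
for all $j,c$ and all $C\sqsubseteq D$ in~$\T_n^0$.

\paragraph{Standard Models.}
An object~$b$ of a state~$s$ is a \emph{trigger} if $K(b)\in s$ in part~(a), or $b=o$ in part~(b). Let $W(b)=\{X_{j,c}\mid\m{In}_{j,c}(b)\in s\}$. An \emph{attachment} for~$b$ is a model~$\J_b$ of~$\T_n^0$, over the predicates in~\eqref{eq:hard}, with an element~$d_b$ that satisfies $\m{Start}$ and all of~$W(b)$. Let $s'$ extend~$s$ by $X_{j,c}(b')$ whenever $\m{In}_{j,c}(b),e(b,b')\in s$.

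A \emph{standard model} is the disjoint union of $s'$ and one attachment per trigger, with an $e$-edge from each trigger~$b$ to~$d_b$. In addition, every element gets its own infinite $f$-chain of new elements. The first new element of a chain satisfies~$Z$ iff the chain starts in an attachment, and chain elements satisfy no other concept names. Then $H$ holds exactly on the attachments, so this is a model of $s$ and~$\T_n$.

Conversely, every model~$\I$ of $s$ and~$\T_n$ receives a homomorphism from a standard model. For~$\J_b$, take a copy of the restriction of~$\I$ to~$H^\I$, with an $e$-successor of~$b$ in $H\sqcap\m{Start}$ as~$d_b$. The chains can be mapped because every element has an $f$-successor and all $f$-successors of elements of~$H^\I$ satisfy~$Z$. Hence a UCQ is entailed iff it holds in all standard models.

\paragraph{Existence of Rewritings.}
For~(a), note that $q_n$ contains none of the fresh predicates. Each connected component of~$q_n$ is therefore matched within~$s'$ or within a single attachment. Attachments are chosen independently. So the component is entailed iff it holds in~$s'$, or it holds in all attachments for some trigger~$b$. The latter condition depends only on~$W(b)$. Entailment of~$q_n$ is thus an FO property of~$s$, and one rule is a rewriting.

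For~(b), let $q$ be any UCQ. Let $\hat s$ be $s'$ together with its chains. A standard model consists of $\hat s$ and a part determined by the attachment~$\J$, and the two share only~$o$. A match splits the atoms of a disjunct between these parts and maps all shared variables to~$o$. Hence $q(\vec a)$ holds in the standard model iff $\hat s\models q_\J(\vec a)$, where $q_\J$ is a union of queries obtained from disjuncts of~$q$ by deleting atoms and equating variables with~$o$. There are only finitely many such unions. For each of the finitely many values of~$W(o)$, entailment of~$q$ is therefore equivalent to a finite conjunction of them over~$\hat s$. Cutting the chains after $\|q\|$ steps does not change their truth, and the cut structure is FO-interpretable in~$s$. Again, one FO rule is a rewriting.

\paragraph{Size of Rewritings.}
For $w\in\{0,1\}^n$, let $s_w$ consist of the atoms $\m{In}_{j,w_j}(o)$, together with $K(o)$ in part~(a). In a standard model for~$s_w$, only the attachment contains facts over the predicates of~$q_n$. By~\eqref{eq:hard}, $s_w,\T_n\models q_n$ iff $w\in L_n$. A rewriting of size~$\sigma$ can be evaluated on~$s_w$ in time $2^{\mathrm{poly}(\sigma+n)}$. It thus gives a program of length $\mathrm{poly}(\sigma+n)$ that decides~$L_n$ in such time. By the choice of~$L_n$, we get $\mathrm{poly}(\sigma+n)\ge2^n$, and so $\sigma=2^{\Omega(n)}$.

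\subsection{Functional Roles}

For~(c), let $\T_n$ declare the roles $l_0,l_1,p_1,p_2,p_3$ functional. Writing $V^1=V$ and $V^0=\neg V$, it also contains
\[ E_\beta\sqcap\exists p_1.V^{\beta_1}\sqcap\exists p_2.V^{\beta_2}\sqcap\exists p_3.V^{\beta_3}\sqsubseteq D_0,\qquad \exists l_c.D_i\sqsubseteq D_{i+1}, \]
for $\beta\in\{0,1\}^3$, $c\in\{0,1\}$ and $0\le i<n$. We consider the IQ~$D_n(x)$.

Let $\approx$ be the least equivalence relation on~$\Ob(s)$ such that the five roles are functional in the quotient~$s/{\approx}$. It is computed by a Datalog program. Each interpretation of~$V$ on the quotient that contains the asserted $V$-facts yields a model, by applying the concept inclusions as rules. Conversely, every model induces such an interpretation of~$V$ and satisfies the facts derived from it. Thus $D_n(a)$ is entailed iff it is derived for every choice of~$V$. This depends only on the part of the quotient reachable from~$a$ in $n+1$ steps, which has at most $5^{n+2}$ elements. So entailment is an FO property of $s$ and~$\approx$, and the IQ has a rewriting.

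A 3CNF formula with at most $2^n$ clauses is encoded by a binary $\{l_0,l_1\}$-tree of depth~$n$ with root~$a$. The leaf for a clause points to its variables by $p_1,p_2,p_3$, and satisfies~$E_\beta$ for the values~$\beta$ that falsify its three literals. Then $D_n(a)$ is entailed iff the formula is unsatisfiable.

Suppose that these IQs had rewritings of size polynomial in~$n$. Given a formula, enumerate all $2^{\mathrm{poly}(n)}$ rule sets within this bound. Use each as the satisfiability test in the usual variable-by-variable search for a solution, and accept if some search returns an assignment that satisfies the formula. Each test takes time $2^{\mathrm{poly}(n)}$, and at least one rule set answers all tests correctly. Hence 3SAT is decidable in quasi-polynomial time. Oracle queries of exponential length can then be answered in exponential time, which gives $\Exp^{\NP}=\Exp$. \qed

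\end{document}
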